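# Certifying Prominence Gaps in Multi-Parameter Topological Clustering: A Sharp Threshold at Ratio Two

Claude

*Autonomous unpublished manuscript*

## Abstract

The clustering algorithm ToMAToMP runs persistence-based clustering on diagonal slices of $p$ functions defined on the $n$ vertices of a graph. Its analysis assumes a prominence gap: on each slice used, every mode has prominence at most $d_1$ or at least $d_2$. Checking this for all slices with a grid has a cost that is exponential in $p$. **We determine when this cost can be avoided, and find a sharp threshold at $d_2=2d_1$.** More precisely, fix $d_1<\tau<d_2$. The task is to accept inputs that have the gap on every diagonal slice, and to reject inputs that have a prominence in $]d_1,\tau]$ on some slice. If $\tau<d_2-d_1$, we solve it in time polynomial in $n$ and $p$. If $\tau\ge d_2-d_1$, it is coNP-hard, even for neighborhood graphs of points in the plane. The same threshold appears without complexity assumptions. For fixed $p\geq 3$, the worst-case number of slices to inspect, when they are chosen from the function values alone, is $\Theta(n^3)$ in the first case and $\Theta(n^p)$ in the second. The upper bounds come from a local-to-global principle: a gap on the lines spanned by three data values extends to all diagonal lines, with a loss of $d_1$. Examples show that neither the number three nor this loss can be reduced.

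## 1 Introduction

The ToMATo algorithm [6] clusters the vertices of a graph according to the modes of a function, and keeps the modes whose *prominence* reaches a threshold. Its guarantees rest on a gap between the prominences of noisy modes, which are at most $d_1$, and those of relevant modes, which are at least $d_2$. With one function, this gap can be read from one persistence diagram.

Andrianirina and Carrière [1] recently proposed ToMAToMP, which handles $p$ functions at once. Each diagonal line of $\mathbb R^p$ combines the functions into a single one, called a slice. The algorithm runs ToMATo on a family of slices and aggregates the results by a vote. Assumption (A1) of its robustness theorem [1, Theorem 2] requires one gap $]d_1,d_2[$ that is common to the whole family.

**Limitations of slicing.** A purpose of ToMAToMP is to spare the user the choice of a slice. For its guarantee to be independent of the choice of a family as well, the gap has to hold on *all* diagonal lines. These form a space of dimension $p-1$, and a grid of mesh $\eta$ over function ranges of length $\Delta$ contains at least on the order of $(\Delta/\eta)^{p-1}$ lines. This is prohibitive for the joint analysis of many genes envisaged in [1]. It is thus natural to ask whether fewer lines, or an algorithm of a different kind, can do the same job.

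**Contributions.** We answer this question for every triple $0\le d_1<\tau<d_2$, in the setting of [1], that is, for connected components and diagonal lines.

1. We prove that a gap $]d_1,d_2[$ on the lines spanned by three data values implies a gap $]d_1,d_2-d_1[$ on all lines. Two values give no such guarantee, and no fixed number of values reduces the loss (Theorem 1).
2. We consider the task of excluding prominences in $]d_1,\tau]$ on all lines, while accepting every input that has the gap $]d_1,d_2[$ on all lines. It takes polynomial time if $\tau<d_2-d_1$, and it is coNP-hard otherwise (Algorithm 1 and Theorem 2). The first case is possible exactly when $d_2>2d_1$.
3. For fixed $p\ge3$, we show that the worst-case number of test lines, chosen without looking at the graph, jumps from $\Theta(n^3)$ to $\Theta(n^p)$ at the same threshold (Theorem 3).
4. As corollaries, we certify that ToMATo returns the same number of clusters on all slices, and we locate common gaps with $d_2>2d_1$ without knowing $d_1$ or $d_2$ in advance (Corollaries 1 and 2).

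**Related work.** Separated diagrams were introduced by Chazal et al. [6]. Rolle and Scoccola [17] used them to prove that the clustering of a slice is stable under small changes of the slice, and Huber et al. [13] select the threshold for one function by bootstrap.

Two ways of treating all slices are known. The first combines a grid with the stability of slices [14], as in MMA [16]. The second groups lines according to their position relative to the critical values [2, 12, 15]. Our exhaustive bound $(2n)^p$ is an instance of this second idea, and we do not regard it as new. Both approaches are exponential in $p$. We know of no earlier method for our problem that is polynomial in $p$, and of no earlier lower bound.

Hardness is known for other problems in multi-parameter persistence, such as the interleaving distance [3] and stabilized feature counts [11]. Our reduction adapts the classical hardness of comparing monotone Boolean formulas [4]. Spanned lines are a notion from tropical convexity [9], and our hexagon example is close in spirit to monodromy examples [5, 12].

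**Plan.** Section 2 fixes the setting. Section 3 presents the algorithm, the theorems and their applications. Section 4 describes the extremal examples, and Section 5 concludes. The proofs are in Appendices A and B.

## 2 Background

**Persistence-based clustering.** Let $G=(X,E)$ be a graph on $n$ points, and let $F:X\to\mathbb R$. We write $G[F\ge t]$ and $G[F>t]$ for the subgraphs induced by the superlevel sets. The persistence diagram (PD) $\mathrm{Dgm}_0(F)$ records the births and deaths of the components of $G[F\ge t]$ as $t$ decreases [10]. A finite PD point $(b,d)$ has *prominence* $b-d>0$. Each component of $G$ also gives one point of infinite prominence. With a positive threshold, ToMATo [1, Algorithm 2] returns one cluster for each PD point whose prominence is at least the threshold.

**Definition 1.** Let $0\le d_1<d_2$. A PD is *$(d_1,d_2)$-separated* if none of its prominences lies in $]d_1,d_2[$.

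We allow prominences equal to $d_1$ or $d_2$, and $d_1=0$ is the noiseless case.

**Notations.** We order $\mathbb R^p$ coordinatewise and write $\wedge$ for the coordinatewise minimum. For $u\in\mathbb R^p$ and $t\in\mathbb R$, we write $u+t$ for $u+t(1,\dots,1)$. An *input* is a graph $G$ together with a map $f=(f_1,\dots,f_p):X\to\mathbb R^p$.

**Slices.** A *line* always means a diagonal line $\{u+t:t\in\mathbb R\}$. Its slice, parametrized from $u$, is
$$F_u(z):=\min_{1\le i\le p}\big(f_i(z)-u_i\big).$$
Thus $F_u(z)\ge t$ if and only if $f(z)\ge u+t$. Since $F_{u+t}=F_u-t$, the prominences of $\mathrm{Dgm}_0(F_u)$ depend only on the line. We therefore speak of the prominences of a line, and of separated lines.

The *merge level* of two points is
$$m_u(x,y):=\max\{t: x\text{ and }y\text{ lie in the same component of }G[F_u\ge t]\},$$
with $m_u(x,y)=-\infty$ if there is no such $t$.

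**Definition 2.** A line is *$k$-spanned* if it passes through a point
$$(f(x_1)+s_1)\wedge\dots\wedge(f(x_k)+s_k),$$
where $x_1,\dots,x_k\in X$ are not necessarily distinct and $s_1,\dots,s_k\in\mathbb R$.

In the space of lines, the 2-spanned and 3-spanned lines form the tropical segments and triangles on the data values [9]. Every spanned line meets the bounding box of $f(X)$, as one sees by normalizing $\min_js_j=0$.

## 3 Certification: Algorithm and Guarantees

### 3.1 The algorithm

The algorithm takes two parameters $0\le d_1<\tau$, and uses two notions.

**Definition 3.** A point $x$ is a *summit at $u$* if $F_u(x)=0$ and every $y$ with $m_u(x,y)\ge -d_1$ satisfies $F_u(y)\le0$. Let
$$g_x(z):=f(x)\wedge(f(z)+\tau).$$
A point $z$ is *anchored to $x$* if $m_{g_x(z)}(x,z)\ge-\tau-d_1$.

The idea is the following. A prominence in $]d_1,\tau]$ comes from a path that leaves a summit $x$ and descends by at most $\tau$. The line on which this happens may depend on many vertices of the path. However, anchoring involves only two points. So either the last vertex of the path is anchored to $x$, or anchoring is lost along a single edge. Both events can be found by enumeration.

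> **Algorithm 1.** *Data:* $G,f,d_1,\tau$.
>
> For each $x\in X$:
>
> 1. For each $y\in X$, let $v=f(x)\wedge f(y)$. **Reject** if $x$ is a summit at $v$ and $-\tau-d_1\le m_v(x,y)<-d_1$.
> 2. Find the points that are anchored to $x$.
> 3. For each edge $zz'$ such that $z$ is anchored to $x$ and $z'$ is not, **reject** if $x$ is a summit at $g_x(z)\wedge g_x(z')$.
>
> If nothing was rejected, **accept**.

Each test evaluates one slice and runs at most two graph searches. The total cost is $O\big(n(n+|E|)(np+|E|)\big)$ arithmetic operations and comparisons.

### 3.2 Theoretical guarantees and their limits

We begin with the local-to-global principle behind the algorithm.

**Theorem 1 (Three points suffice).** *Let $0\le d_1<d_2$.*

*(i) If all 3-spanned lines of an input are $(d_1,d_2)$-separated, then no line has a prominence in $]d_1,d_2-d_1[$.*

*(ii) There is an input with $p=3$ and $n=6$ whose 2-spanned lines are all $(0,d_2)$-separated, and for which every number in $]0,d_2]$ is a prominence of some line.*

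*(iii) Let $d_1>0$ and $k\ge1$. There is an input with $p=k+1$ whose $k$-spanned lines are all $(d_1,d_2)$-separated, and for which every number in $[d_2-d_1,d_2]$ is a prominence of some line.*

The bound in (i) depends on neither $n$ nor $p$, and there is no loss when $d_1=0$. Part (iii) shows that spanned lines cannot do better. We next show that no polynomial-time method can do better, unless P = NP.

**Definition 4.** Let $0\le d_1<\tau<d_2$. An algorithm solves $\mathrm{Gap}(d_1,\tau,d_2)$ if it accepts every input whose lines are all $(d_1,d_2)$-separated, and rejects every input that has a prominence in $]d_1,\tau]$ on some line. On other inputs, either answer is allowed. The number $p$ is part of the input.

**Theorem 2 (Complexity).** *Fix rational numbers $0\le d_1<\tau<d_2$.*

*(i) If $\tau<d_2-d_1$, then Algorithm 1 solves $\mathrm{Gap}(d_1,\tau,d_2)$ in polynomial time.*

*(ii) If $\tau\ge d_2-d_1$, then $\mathrm{Gap}(d_1,\tau,d_2)$ is coNP-hard. Under the Exponential Time Hypothesis, it cannot be solved in time $\phi(p)\,n^{o(p)}$ for any computable $\phi$. Both statements hold when $G$ is the graph joining the points at distance 1 in a finite subset of $\mathbb Z^2$.*

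*(iii) If $d_2\le2d_1$, then (ii) holds even if one only has to reject the inputs for which every number in $]0,d_2]$ is a prominence of some line.*

So a gap of ratio at most two cannot be efficiently distinguished from the absence of any gap below $d_2$, unless P = NP.

Our third result is unconditional. A family $\mathcal L$ of lines is a *test family* for $f$ if the following holds for every graph $G$ on $X$: whenever all lines of $\mathcal L$ are $(d_1,d_2)$-separated, no line at all has a prominence in $]d_1,\tau]$. Like a grid, a test family may depend on the function values but not on the graph. Let $T(n,p)$ be the size of a smallest test family, maximized over all $f:X\to\mathbb R^p$ with $|X|=n$.

**Theorem 3 (Number of lines).** *Let $0\le d_1<\tau<d_2$ and $n,p\ge2$. Then $\lfloor (n-2)/4\rfloor^2\le T(n,p)\le(2n)^p$. Moreover:*

*(i) if $\tau<d_2-d_1$ and $p\ge 3$, then*
$$\Big\lfloor\frac{n-2}{6}\Big\rfloor^3\le T(n,p)\le\Big(3+\frac{2p\tau}{d_2-d_1-\tau}\Big)n^3;$$

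*(ii) if $\tau\ge d_2-d_1$, then*
$$T(n,p)\ge\Big\lfloor\frac{n-2}{4p}\Big\rfloor^p.$$

*For fixed $p,d_1,\tau,d_2$, one thus has $T(n,p)=\Theta(n^{\min(p,3)})$ if $\tau<d_2-d_1$, and $T(n,p)=\Theta(n^p)$ otherwise.*

The lower bounds use only connected graphs, and they persist if one only needs to exclude the single prominence $\tau$. In case (ii), $2^p$ lines are already needed for $n=8p+2$ points, with function ranges of length $O(d_2)$.

### 3.3 Applications to ToMAToMP

**Number of clusters.** A basic requirement for a vote across slices is that the slices agree on the number of clusters.

**Corollary 1.** *If Algorithm 1 accepts, then every line is $(d_1,\tau)$-separated, and ToMATo with threshold $\tau$ returns the same number of clusters on every line. Conversely, fix rationals with $\max(d_1,d_2-d_1)<\tau<d_2$. It is coNP-hard to distinguish the inputs whose lines are all $(d_1,d_2)$-separated from those where this number depends on the line.*

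For instance, Algorithm 1 certifies the midpoint threshold $(d_1+d_2)/2$ when $d_2>3d_1$, while doing so is coNP-hard when $d_2<3d_1$.

**Threshold tuning.** The noise level $d_1$ does not have to be known.

**Corollary 2.** *Given an input and $\varepsilon>0$, one can compute a finite set $D$ with the two properties below. The number of arithmetic operations is polynomial in $n$ and $p$, and independent of $\varepsilon$.*

*(i) For each $d\in D$, no line has a prominence in $]d,d+\varepsilon]$.*

*(ii) Suppose that all lines are $(d_1,d_2)$-separated, that $d_2>2d_1+\varepsilon$, and that $d_1$ is either $0$ or a prominence of some line. Then $d_1\in D$.*

## 4 Examples

The examples behind Theorems 1 and 3 have a common form. A *template* is a connected graph $H$ in which each vertex $w$ has a type $i(w)\in\{1,\dots,k\}$ and an offset $o(w)\in\mathbb R$, with $k\ge2$. Each $t\in\mathbb R^k$ defines a function $h_t(w):=t_{i(w)}+o(w)$. Let $\mathrm{sp}(t):=\max_it_i-\min_it_i$, which is a seminorm. We compute the finite prominences of $h_t$ for three templates, omitting zero values.

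**The square** ($k=2$, with $0<\tau<d_2$). This is a 4-cycle whose values are, in cyclic order, $t_1,\ t_1-\tau,\ t_2,\ t_2-\tau$. Components can only be born at the first and third vertices, and these merge at level $\min(\min t,\max t-\tau)$. The only prominence is
$$\max\big(0,\ \tau-\mathrm{sp}(t)\big).$$

**The hexagon** ($k=3$). This is a 6-cycle with values $t_1,t_2,t_3,t_1,t_2,t_3$. At levels in $]\min t,\max t]$ there are exactly two components, both born at $\max t$. They merge at $\min t$. The only prominence is $\mathrm{sp}(t)$.

**The bypass** (any $k\ge2$, with $0<d_1<d_2$). For each type $i$ there are four vertices: $x_i$ and $y_i$ with offset $d_2-d_1$, $z_i$ with offset $0$, and $\beta_i$ with offset $-d_1$. The edges are as follows.

- The $x_i$ form a clique, and so do the $y_i$.
- The vertices $z_1,\dots,z_k$ form a path, with $z_1$ adjacent to all $x_i$ and $z_k$ adjacent to all $y_i$.
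- Each $\beta_i$ is adjacent to all other vertices.

Normalize $\max t=0$. Exactly two components are born at a positive level, one in each clique, both at $d_2-d_1$. They merge either through the whole path or through some $\beta_i$, hence at level $\max(\min t,-d_1)$. This gives the prominence
$$d_2-d_1+\min\big(d_1,\mathrm{sp}(t)\big).$$
All other components are born at level at most $0$, and the superlevel graph is connected at every level at most $-d_1$. So all other finite prominences are at most $d_1$.

In all three cases, $\mathrm{Dgm}_0(h_t)$ is $(d_1,d_2)$-separated when $\mathrm{sp}(t)\ge d_2$. A violation of the gap therefore requires all $k$ coordinates of $t$ to be close to each other.

**Realizing a template.** Let $c\in\mathbb R^k$ and $R\ge\max c+d_2$. Let $\pi_i\in\mathbb R^k$ have $i$-th coordinate $c_i$ and all other coordinates $R$. Set $f(w):=\pi_{i(w)}+o(w)$. Then $F_u=h_{t(u)}$, where
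$$t_i(u)=\min\big(c_i-u_i,\ R-\max_{l\ne i}u_l\big).$$

**Lemma 1.** *(a) If $\mathrm{sp}(c-u)\ge d_2$, then $\mathrm{sp}(t(u))\ge d_2$. (b) If $t^*\in\mathbb R^k$ satisfies $\mathrm{sp}(t^*)\le d_2$, then $t(c-t^*)=t^*$.*

*Proof.* (a) This is clear if $t(u)=c-u$. Otherwise, some $t_i(u)$ is at least $R-\max u$. An index $l$ that maximizes $u_l$ satisfies $t_l(u)\le\max c-\max u$. Hence $\mathrm{sp}(t(u))\ge R-\max c\ge d_2$.

(b) For $u=c-t^*$ and all $i,l$, one has $R-u_l\ge d_2+t^*_l\ge t^*_i=c_i-u_i$. ∎

## 5 Conclusion

We located the exact point at which the gap assumption of ToMAToMP, imposed on all diagonal lines, stops being efficiently certifiable. Gaps with $d_2>2d_1$ can be certified up to $d_2-d_1$ at polynomial cost, for any number of functions. Beyond this point, certification is coNP-hard, and test families can need exponentially many lines. These results concern the assumption itself, and not the quality of the vote. Some questions remain open.

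- Algorithm 1 is polynomial, but much slower than one run of ToMATo. We do not know its optimal running time.
- The upper bound in Theorem 3(i) is linear in $p$. We do not know whether $O(n^3)$ lines suffice with a constant that is independent of $p$.
- Our arguments are specific to connected components and diagonal lines. Higher homology and lines of other slopes are not covered.

## References

[1] L. Andrianirina and M. Carrière. ToMAToMP: Robust and multi-parameter topological clustering. arXiv:2605.14824, 2026.

[2] A. Bapat, R. Brooks, C. Hacker, C. Landi, B. I. Mahler and E. R. Stephenson. Computing the matching distance of 2-parameter persistence modules from critical values. arXiv:2210.12868.

[3] H. B. Bjerkevik, M. B. Botnan and M. Kerber. Computing the interleaving distance is NP-hard. *Found. Comput. Math.* 20, 2020.

[4] P. A. Bloniarz, H. B. Hunt III and D. J. Rosenkrantz. Algebraic structures with hard equivalence and minimization problems. *J. ACM* 31, 1984.

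[5] A. Cerri, M. Ethier and P. Frosini. A study of monodromy in the computation of multidimensional persistence. *Proc. DGCI*, 2013.

[6] F. Chazal, L. J. Guibas, S. Y. Oudot and P. Skraba. Persistence-based clustering in Riemannian manifolds. *J. ACM* 60, 2013.

[7] J. Chen, X. Huang, I. A. Kanj and G. Xia. Strong computational lower bounds via parameterized complexity. *J. Comput. System Sci.* 72, 2006.

[8] D. Cohen-Steiner, H. Edelsbrunner and J. Harer. Stability of persistence diagrams. *Discrete Comput. Geom.* 37, 2007.

[9] M. Develin and B. Sturmfels. Tropical convexity. *Doc. Math.* 9, 2004.

[10] H. Edelsbrunner and J. Harer. *Computational Topology: An Introduction.* AMS, 2010.

[11] O. Gäfvert and W. Chachólski. Stable invariants for multiparameter persistence. arXiv:1703.03632.

[12] A. Hickok. Persistence diagram bundles: A multidimensional generalization of vineyards. arXiv:2210.05124.

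[13] M. Huber, S. Kališnik and P. Schnider. AuToMATo: An out-of-the-box persistence-based clustering algorithm. arXiv:2408.06958.

[14] C. Landi. The rank invariant stability via interleavings. In *Research in Computational Topology*, Springer, 2018.

[15] M. Lesnick and M. Wright. Fast queries of fibered barcodes. arXiv:2511.05837.

[16] D. Loiseaux, M. Carrière and A. J. Blumberg. Fast, stable and efficient approximation of multi-parameter persistence modules with MMA. arXiv:2206.02026.

[17] A. Rolle and L. Scoccola. Stable and consistent density-based clustering via multiparameter persistence. *J. Mach. Learn. Res.* 25, 2024.

[18] R. Tamassia and I. G. Tollis. A unified approach to visibility representations of planar graphs. *Discrete Comput. Geom.* 1, 1986.

## A Details on merge levels and summits

**Elder rule.** Suppose that a component of $G[F_u\ge d]$ contains several components of $G[F_u>d]$. Each of them contributes the PD point $(b,d)$, where $b$ is its maximum, except for one of those with the largest maximum. All finite PD points arise in this way [10]. We use two consequences, which allow ties.

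**(E1)** Suppose that $m=m_u(x,y)$ is finite and $F_u(x),F_u(y)>m$. Let $A$ and $B$ be the components of $x$ and $y$ in $G[F_u>m]$. Then $\big(\min(\max_AF_u,\max_BF_u),\,m\big)$ is a PD point.

**(E2)** For every finite PD point $(b,d)$, there are $x,y$ with $F_u(x)=b\le F_u(y)$ and $m_u(x,y)=d$, such that $x$ maximizes $F_u$ on its component in $G[F_u>d]$.

**Monotonicity.** If $u\le v$, then $F_v\le F_u$ and $m_v\le m_u$. Whether $m_u(x,y)$ is finite depends only on $G$. The quantities $F_u(z)$ and, when finite, $m_u(x,y)$ are 1-Lipschitz in $u$ for the sup norm. The following property is used throughout.

**(H)** If $x$ is a summit at $u$ and $u\le v\le f(x)$, then $x$ is a summit at $v$.

Indeed, $0\le F_v(x)\le F_u(x)=0$. Moreover, $m_v(x,y)\ge-d_1$ implies $m_u(x,y)\ge-d_1$, and hence $F_v(y)\le F_u(y)\le0$.

**Lemma 2.** *Let $x$ be a summit at $u$. Suppose that $m=m_u(x,z)$ is finite and $m<\min(F_u(z),0)-d_1$. Then the line through $u$ has a prominence in $]d_1,-m]$.*

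*Proof.* Let $A$ be the component of $x$ in $G[F_u>m]$. If $\max_AF_u=0$, then (E1) gives a PD point $(b,m)$ with $\min(F_u(z),0)\le b\le0$. Its prominence lies in $]d_1,-m]$.

Otherwise, let $m'$ be the maximum of $m_u(x,y)$ over all $y$ with $F_u(y)>0$. Then $m'>m$, and $m'<-d_1$ because $x$ is a summit. The component of $x$ in $G[F_u>m']$ has maximum $0$. Applying (E1) to $x$ and a maximizing $y$ gives the PD point $(0,m')$. ∎

## B Proofs of Section 3

**Witnesses and obstructions.** Fix $0\le d_1<\tau$. A *witness* is a triple $(x,y,u)$ such that
$$x\text{ is a summit at }u,\qquad F_u(y)\ge0,\qquad-\tau\le m_u(x,y)<-d_1.$$
By (E2), the following holds.

**(W)** If $(b,d)\in\mathrm{Dgm}_0(F_a)$ has prominence in $]d_1,\tau]$, then there is a witness $(x,y,a+b)$.

A *pair obstruction* is a pair $(x,y)$ that is rejected in step 1 of Algorithm 1. An *edge obstruction* is a triple $(x,z,z')$ that is rejected in step 3.

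**Lemma 3.** *Let $(x,y,u)$ be a witness. Then $(x,y)$ is a pair obstruction, or there is an edge obstruction $(x,z,z')$ with $g_x(z)\wedge g_x(z')\ge u$.*

*Proof.* Take a path from $x$ to $y$ in $G[F_u\ge-\tau]$. Each of its vertices $z$ satisfies $f(z)+\tau\ge u$, so that $u\le g_x(z)\le f(x)$.

Suppose that $y$ is anchored to $x$. The point $v=f(x)\wedge f(y)$ satisfies $u\le v\le g_x(y)$. By (H), $x$ is a summit at $v$, and
$$-\tau-d_1\le m_{g_x(y)}(x,y)\le m_v(x,y)\le m_u(x,y)<-d_1 .$$
So $(x,y)$ is a pair obstruction.

Suppose now that $y$ is not anchored to $x$. The point $x$ is anchored to itself, since $m_{f(x)}(x,x)=0$. So the path has an edge $zz'$ where $z$ is anchored and $z'$ is not. By (H), $x$ is a summit at $g_x(z)\wedge g_x(z')$. ∎

**Sliding along an edge obstruction.** Given an edge obstruction $(x,z,z')$ and $s\ge0$, define
$$v(s):=f(x)\wedge(f(z')+\tau)\wedge(f(z)+\tau+s),\qquad\mu(s):=m_{v(s)}(x,z').$$
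The line through $v(s)$ is 3-spanned. The map $v$ is non-decreasing and 1-Lipschitz, with $v(0)=g_x(z)\wedge g_x(z')$ and $v(s)=g_x(z')$ for large $s$. For all $s$, the point $x$ is a summit at $v(s)$ by (H), and $F_{v(s)}(z')\ge-\tau$.

Since $z$ is anchored and adjacent to $z'$, one has
$$\mu(0)\ge\min\big(m_{v(0)}(x,z),\,F_{v(0)}(z')\big)\ge-\tau-d_1 .$$
So $\mu$ is finite, non-increasing and 1-Lipschitz. Since $z'$ is not anchored, $\mu(s)<-\tau-d_1$ for large $s$. Finally, Lemma 2 gives:

**(S)** If $\mu(s)<-\tau-d_1$, then the line through $v(s)$ has a prominence in $]d_1,-\mu(s)]$.

**Lemma 4.** *If there is an obstruction, then for every $\varepsilon>0$ some 3-spanned line has a prominence in $]d_1,\tau+d_1+\varepsilon]$. For a pair obstruction $(x,y)$, the line through $f(x)\wedge f(y)$ has a prominence in $]d_1,\tau+d_1]$.*

*Proof.* For a pair obstruction, apply Lemma 2 with $z=y$. For an edge obstruction, continuity gives $s$ with $-\tau-d_1-\varepsilon\le\mu(s)<-\tau-d_1$, and (S) applies. ∎

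**Proof of Theorem 1.** (i) Suppose that some line has a prominence $\tau\in\,]d_1,d_2-d_1[$. By (W) and Lemma 3, there is an obstruction. Lemma 4, with $\varepsilon<d_2-d_1-\tau$, gives a 3-spanned line that is not $(d_1,d_2)$-separated.

(ii) and (iii). Realize a template with $k+1$ types, using $c=0$ and $R=d_2$. A $k$-spanned line passes through a point $u=\bigwedge_{i\in I}(\pi_i+s_i)$, where $I$ is a proper subset of the types. Let $i_0\in I$ minimize $s_i$. Then $u_{i_0}=s_{i_0}$, while $u_l=d_2+s_{i_0}$ for $l\notin I$. Hence $\mathrm{sp}(u)\ge d_2$, and $\mathrm{sp}(t(u))\ge d_2$ by Lemma 1(a).

On the other hand, $\mathrm{sp}(t(u))$ takes every value in $[0,d_2]$ as $u$ ranges over $\mathbb R^{k+1}$, by Lemma 1(b). The hexagon now gives (ii), and the bypass gives (iii). ∎

**Proof of Theorem 2(i).** If some line has a prominence in $]d_1,\tau]$, then Algorithm 1 rejects, by (W) and Lemma 3. If it rejects and $\tau+d_1<d_2$, then some line is not $(d_1,d_2)$-separated, by Lemma 4. ∎

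**Proof of Theorem 2(ii) and (iii).** Here $d_1\ge d_2-\tau>0$. We reduce from the problem of deciding whether a graph $\Gamma$ on $\{1,\dots,q\}$ has a clique of size $k$. This problem is NP-hard, and under the Exponential Time Hypothesis it has no algorithm running in time $\phi(k)q^{o(k)}$ [7]. We may assume that $k\ge3$ and that $\Gamma$ has an edge.

*The input.* There are $p=2k+1$ coordinates, indexed by $0$ and by the pairs $(i,+)$ and $(i,-)$ for $1\le i\le k$. Let $o\in\mathbb R^p$ have $o_0=0$ and all other coordinates equal to $(q+1)d_1$. For $1\le j\le q$, let $a(i,j)\le o$ be obtained from $o$ by setting the coordinates $(i,\pm)$ to $\pm jd_1$. Number the pairs $i<i'$ by $e=1,\dots,r$, where $r=\binom k2\ge3$. The table lists the vertices of $G$, and each edge once.

| Vertex | Value of $f$ | Adjacent to |
|---|---|---|
| $c_0,\dots,c_r$ | $o$ | |
| $\beta$ | $o-d_1$ | $c_0,\dots,c_r$ |
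| one for each $e=(i,i')$ and each ordered pair $(j,j')$ adjacent in $\Gamma$ | $a(i,j)\wedge a(i',j')$ | $c_{e-1},c_e$ |
| $y$ | $o+d_2$ | $c_r$ |
| $x$ | $o+d_2-d_1$ | $c_0$ |
| a leaf for each $i$ and each $j\ne j'$ | $(a(i,j)\wedge a(i,j'))+d_2$ | $x$ |

This graph has $O(k^2q^2)$ vertices. It is planar: place the $c_e$ on a horizontal line, with $\beta$ above it and the vertices of the third row below it.

*Its diagrams.* Every line passes through a point $u$ with $\min_l(o_l-u_l)=0$. For this $u$, let $\theta(i,j):=\min_l(a(i,j)_l-u_l)\le0$, and
$$\Phi:=\min_{i<i'}\ \max_{(j,j')\text{ adjacent}}\ \min\big(\theta(i,j),\theta(i',j')\big),\qquad
\Psi:=\max_{i,\ j\ne j'}\ \min\big(\theta(i,j),\theta(i,j')\big).$$

At positive levels, components can only be born at $y$, which has the highest value $d_2$, and in the star formed by $x$ and its leaves. Those of the star are born between $d_2$ and $d_2-d_1$. They have all merged at level $d_2-d_1$, into a component born at $d_2+\max(-d_1,\Psi)$. This component meets $y$ at level $\max(-d_1,\Phi)$.

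All other components are born at level $0$, at some $c_e$, and they have died by level $-d_1$ because of $\beta$. Hence all finite prominences are at most $d_1$, with the possible exception of
$$P=d_2+\max(-d_1,\Psi)-\max(-d_1,\Phi).$$

*Suppose that $\Gamma$ has no $k$-clique.* For each pair $i<i'$, choose $(j,j')$ attaining the maximum in $\Phi$, and assign $j$ to $i$ and $j'$ to $i'$. If every $i$ received only one value, these values would form a $k$-clique. So some $i$ receives two values $j\ne j'$, and both satisfy $\theta(i,\cdot)\ge\Phi$. Hence $\Psi\ge\Phi$ and $P\ge d_2$. All lines are therefore $(d_1,d_2)$-separated.

*Suppose that $j_1,\dots,j_k$ is a clique.* For $s\in[0,d_1]$, take $u_0=0$ and $u_{(i,\pm)}=\pm j_id_1+s$. Then $\min_l(o_l-u_l)=0$ and $\theta(i,j_i)=-s$, while $\theta(i,j)\le-d_1$ for $j\ne j_i$. So $\Phi=-s$, $\Psi\le-d_1$, and
$$P=d_2-d_1+s.$$
Moreover, if $s>0$, then $c_1$ is isolated above level $-s$ and joins $x$ at that level. This gives the prominence $s$.

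Every number in $]0,d_1]\cup[d_2-d_1,d_2]$ is thus a prominence of some line. This set contains $\tau$, and it equals $]0,d_2]$ when $d_2\le2d_1$.

*Passing to $\mathbb Z^2$.* A planar graph on $n$ vertices has a visibility representation with integer coordinates of size $O(n)$, which is computable in polynomial time [18]. In it, the vertices are disjoint horizontal segments. The edges are vertical segments with disjoint interiors, which end on the segments of their endpoints and meet no other horizontal segment.

Double all coordinates, and take the $O(n^2)$ integer points on the segments. Two such points are at distance 1 only if they are consecutive on one segment. Give the value $f(w)$ to the points on the segment of a vertex $w$, and the value $f(w)\wedge f(w')$ to the interior points on the segment of an edge $ww'$. The components of all superlevel graphs then correspond to those of $G$, compatibly with inclusions. So no PD changes.

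The final input has size polynomial in $k$ and $q$, and $p=2k+1$. Both hardness claims follow. ∎

**Proof of Theorem 3: the bound $(2n)^p$.** Take the lines through the points whose $i$-th coordinate belongs to $\{f_i(z),f_i(z)+\tau:z\in X\}$ for every $i$. Suppose that some line has a prominence in $]d_1,\tau]$. Let $(x,y,u)$ be a witness, and let $Q$ be a path from $x$ to $y$ in $G[F_u\ge-\tau]$. The point
$$\bar u:=f(x)\wedge f(y)\wedge\bigwedge_{z\in Q}(f(z)+\tau)\ \ge\ u$$
is of the required form, and $(x,y,\bar u)$ is still a witness. By Lemma 2, the line through $\bar u$ has a prominence in $]d_1,\tau]$. ∎

**Proof of Theorem 3: the cubic upper bound.** We show that only a bounded initial part of each slide has to be sampled. Let
$$\varepsilon:=\tfrac12(d_2-d_1-\tau),\qquad\gamma:=\tau+d_1+\varepsilon<d_2,\qquad K:=\lfloor p\tau/\varepsilon\rfloor+1,\qquad S:=K\varepsilon>p\tau.$$
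Let $\mathcal L$ consist of the lines through the points
$$f(x)\wedge f(y)\qquad\text{and}\qquad f(x)\wedge(f(z')+\tau)\wedge(f(z)+\tau+j\varepsilon),$$
for $x,y,z,z'\in X$ and integers $0\le j\le K$. Then $|\mathcal L|\le(K+2)n^3$, which is within the stated bound.

Suppose that all lines of $\mathcal L$ are $(d_1,d_2)$-separated, and that a witness exists. Write $\Sigma(u):=\sum_iu_i$. Let $\sigma$ be the supremum of $\Sigma(u)$ over all witnesses. It is finite, because $u\le f(x)$ for every witness. Choose a witness with
$$\Sigma(u)>\sigma-(S-p\tau).$$
By Lemma 4, there is no pair obstruction. Lemma 3 therefore gives an edge obstruction $(x,z,z')$ with $v(0)\ge u$. We write $F_s$ and $m_s$ for $F_{v(s)}$ and $m_{v(s)}$.

*Step 1: the slide makes progress.* One has $\mu(j\varepsilon)\ge-\tau-d_1$ for all $j\le K$. Otherwise, the first $j$ violating this would satisfy $\mu(j\varepsilon)\ge-\gamma$, and (S) would contradict the separation of $\mathcal L$.

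Since $z'$ is not anchored, it follows that $v(S)\ne g_x(z')$. Some coordinate $i$ thus satisfies $f_i(z)+\tau+S<g_x(z')_i$, and hence $v_i(S)=v_i(0)+S$. Therefore
$$\Sigma(v(s))\ge\Sigma(u)+S\qquad\text{for all }s\ge S.$$

It now suffices to find $s\ge S$ and a PD point of $F_s$ with prominence in $]d_1,\tau]$ and birth $b\ge-\tau$. Indeed, (W) then gives a witness at $v(s)+b$, and $\Sigma(v(s)+b)\ge\Sigma(u)+S-p\tau>\sigma$ is a contradiction.

*Step 2: the situation at $s=S$.* Let
$$Y:=\{w\in X:m_S(x,w)\ge-\gamma\},\qquad D_s(w):=F_s(w)-m_s(x,w)\quad\text{for }w\in Y.$$
Each $D_s(w)$ is continuous in $s$. The line through $v(S)$ is separated, so Lemma 2 gives $m_S(x,w)\ge\min(F_S(w),0)-d_1$ for all $w\in Y$. As $x$ is a summit, this rules out $F_S(w)>0$. Hence
$$F_S(w)\le0\quad\text{and}\quad D_S(w)\le d_1\qquad\text{for all }w\in Y.$$

*Step 3: a short bar appears later.* Let $Y_s:=\{w\in Y:F_s(w)\ge-\tau\}$. These sets shrink as $s$ grows, and they all contain $z'$. Let
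$$J:=\{s\ge S: D_s(w)>d_1\text{ for some }w\in Y_s\}.$$
This set is not empty, since $D_s(z')>d_1$ for large $s$. Let $s_1:=\inf J$.

Every $w\in Y_{s_1}$ satisfies $D_{s_1}(w)\le d_1$. This follows from Step 2 if $s_1=S$, and from continuity on $[S,s_1]$ otherwise. So we can choose $s\in J$ close enough to $s_1$ that
$$D_s(w)\le\min(\tau,d_1+\varepsilon)\qquad\text{for all }w\in Y_s\subseteq Y_{s_1}.$$

Take $w\in Y_s$ with $D_s(w)>d_1$, and let $m:=m_s(x,w)$. Then $m=F_s(w)-D_s(w)\ge-\gamma$. Let $w^*$ maximize $F_s$ on the component of $w$ in $G[F_s>m]$.

One has $m_s(x,w^*)=m$, so $m_S(x,w^*)\ge-\gamma$. Also $F_s(w^*)\ge F_s(w)\ge-\tau$. Hence $w^*\in Y_s$, which gives
$$d_1<D_s(w^*)\le\tau\qquad\text{and}\qquad F_s(w^*)\le F_S(w^*)\le0=F_s(x).$$
By (E1), $(F_s(w^*),m)$ is a PD point of $F_s$. It has the properties required in Step 1. ∎

**Proof of Theorem 3: the lower bounds.** Let $H$ be the square, the hexagon, or, when $\tau\ge d_2-d_1$, the bypass with $p$ types. Let $k\le p$ be its number of types. In each case, some $t^*$ with $\mathrm{sp}(t^*)<d_2$ gives the prominence $\tau$. Let $q:=\lfloor(n-2)/|H|\rfloor$, which we may assume to be positive. We construct $f$ for which every test family has at least $q^k$ lines. Since $|H|$ equals $4$, $6$ and $4p$ respectively, this proves the three bounds.

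We may assume that $p=k$. Indeed, if $p>k$, we repeat the last function. The slice at $u\in\mathbb R^p$ is then the slice at $(u_1,\dots,u_{k-1},\max_{l\ge k}u_l)\in\mathbb R^k$.

For $j\in\{0,\dots,q-1\}^k$, let
$$c^j:=2d_2\,(qj_1,j_2,\dots,j_k).$$
If $j\ne j'$, then $\mathrm{sp}(c^j-c^{j'})\ge2d_2$. To see this, compare the first two coordinates when $j_1\ne j_1'$. Otherwise, compare the first coordinate, which vanishes, with a nonzero one.

Realize $H$ with $c=c^j$ and the common constant $R=(2q^2+1)d_2$. The value of a vertex $w$ then depends only on $w$ and $j_{i(w)}$. So all these realizations fit in one dataset with $q|H|$ points $(w,a)$, where $0\le a<q$.

Add arbitrary points until there are $n-2$. Then add a point $\omega$ whose value is at least all previous ones, and a point $\omega'$ whose value is at least $d_2$ below all others in every coordinate. This defines $f$.

For each $j$, define a connected graph $G_j$ as follows. Place a copy of $H$ on the points $(w,j_{i(w)})$. Join $\omega$ to every point outside this copy, and join $\omega'$ to one point of the copy. On every line, the finite prominences of $G_j$ are those of the copy of $H$, together with one that is at least $d_2$.

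By Lemma 1(b), $G_j$ has the prominence $\tau$ on some line. A test family must therefore contain a line that is not $(d_1,d_2)$-separated for $G_j$. By Lemma 1(a), any point $u$ on this line satisfies $\mathrm{sp}(c^j-u)<d_2$. By the triangle inequality, no line satisfies this for two different $j$. ∎

**Proof of Corollary 1.** If Algorithm 1 accepts, then no line has a prominence in $]d_1,\tau]$, by (W) and Lemma 3. By the stability theorem [8], the bottleneck distance between $\mathrm{Dgm}_0(F_u)$ and $\mathrm{Dgm}_0(F_v)$ is at most $\|F_u-F_v\|_\infty\le\|u-v\|_\infty$. The number of PD points with prominence at least $\tau$ is therefore locally constant on $\mathbb R^p$, hence constant.

For the converse, use the reduction of Theorem 2(ii). If $\Gamma$ has a $k$-clique, then the line with $s=0$ gives one cluster and the line with $s=d_1$ gives two. ∎

**Proof of Corollary 2.** The candidates are $0$ and the finite numbers among $-m_{f(x)\wedge f(y)}(x,y)$, for $x,y\in X$. Run Algorithm 1 with parameters $(d,d+\varepsilon)$ for each candidate $d$, and let $D$ be the set of accepted candidates. Property (i) follows from (W) and Lemma 3. For (ii), one has $d_1+\varepsilon<d_2-d_1$, so by Lemma 4 it suffices to show that $d_1$ is a candidate. We may assume that $d_1>0$.

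Consider the triples $(x,y,u)$ such that
$$F_u(x)=0\le F_u(y),\qquad m_u(x,y)=-d_1,\qquad m_u(x,w)\le-d_1\ \text{ whenever }F_u(w)>0 .$$
One exists by (E2). Let $Q$ be a path from $x$ to $y$ in $G[F_u\ge-d_1]$. Raising $u$ to $f(x)\wedge f(y)\wedge\bigwedge_{z\in Q}(f(z)+d_1)$ preserves the three conditions. There are finitely many points of this form, so we can choose a triple that maximizes $\Sigma(u)$.

Let $v:=f(x)\wedge f(y)\ge u$, and suppose that $m_v(x,y)<-d_1$. Then some point $u'\ne u$ on the segment from $u$ to $v$ satisfies $-d_2<m_{u'}(x,y)<-d_1$. By Lemma 2 and separation, $x$ is not a summit at $u'$.

Since $F_{u'}(x)=0$, there is $y'$ with $F_{u'}(y')>0$ and $m_{u'}(x,y')\ge-d_1$. The third condition passes from $u$ to $u'$ by monotonicity, and it forces $m_{u'}(x,y')=-d_1$. So $(x,y',u')$ satisfies the three conditions, with $\Sigma(u')>\Sigma(u)$. This contradiction shows that $m_v(x,y)=-d_1$, so $d_1$ is a candidate. ∎
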